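# EATON'S INEQUALITY FOR BOUNDED RANDOM VARIABLES BY A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Consider $S=\sum_1^n\theta_iY_i$, where the $Y_i$ are independent, $EY_i=0$, $|Y_i|\le 1$, and the real weights satisfy $\sum_1^n\theta_i^2=1$. Write $\varphi$ for the standard normal density. We give a short proof of the following result of Eaton (1974).

**THEOREM.** *Whenever $\alpha>0$,*

$$P\{|S|\ge\alpha\}\le 2\inf_{0\le u\le\alpha}\int_u^\infty\frac{(x-u)^3}{(\alpha-u)^3}\varphi(x)\,dx\le 12\,\frac{\varphi(\alpha)}{\alpha}\inf_{0\le\delta\le\alpha^2}\frac{\exp[(\delta/2)(2-\delta/\alpha^2)]}{\delta^3(1-\delta/\alpha^2)^4}.$$

The proof rests on the trapezoid rule, Jensen's inequality and the second derivative test. It needs no reduction to random signs, no induction and no limit theorem.

*Key words and phrases.* Eaton's inequality, bounded summands, Stein's identity, maximum principle.

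## 1. Introduction.

Throughout, $S$ is as above, $Z$ is standard normal and $v_+=\max(v,0)$. A positive quantity divided by zero is read as $+\infty$. (The condition $|Y_i|\le i$ in Eaton's abstract is a misprint; his text assumes $|Y_i|\le1$.) The substance of the theorem is the comparison

$$E(|S|-u)_+^3\le E(|Z|-u)_+^3,\qquad u\ge0. \tag{1.1}$$

Earlier proofs of (1.1) turn $S$ into $Z$ by stages. Eaton (1974), following Hoeffding, passes to random signs by a lemma of Hunt (1955). He then equalizes the weights and takes a central limit, using Eaton (1970). The shortest route we know is that of Pinelis (1994, Theorem 4.1 and Corollary 4.4). With $h(x)=(|x|-u)_+^3$, it runs as follows:

1. Pass to random signs by Hunt's lemma.
2. Show that $t\mapsto h(a+\sqrt t)+h(a-\sqrt t)$ is convex for every $a$.
3. Deduce that exchanging one sign for a normal variable cannot decrease the expectation.
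4. Make $n$ successive exchanges and add up the resulting independent normal variables.

Bobkov, Götze and Houdré (2001) have a simple proof of a related tail bound for random signs, but it loses a constant factor.

In this note $S$ is left unchanged and the threshold $u$ is varied. The right side of (1.1) solves $y''+uy'=3y$, while the left side satisfies $y''+uy'\ge3y$. Their difference therefore cannot have a positive maximum. This removes the four steps above. The only convexity required is that of $(|x|-u)_+$, and the only property of $Z$ required is one integration by parts,

$$EZf(Z)=Ef'(Z). \tag{1.2}$$

Identity (1.2) is the basis of the method of Stein (1972), and Lemma 1 below is a one-sided version of it for $S$. For two-valued summands that version appears in Daly, Ghaderinezhad, Ley and Swan (2019, Section 4.1), who use it to bound variances. Tang and Tkocz (2026, Section 5.1) use it for random signs to obtain $E|S|^3\le2E|S|$, which is the case $u=0$ of our differential inequality. The trapezoid estimate in the proof is the one Chatterjee (2007) applies to exponential functions. Two further precedents are Daly (2015), who derives convex comparisons with the Poisson law from a Stein-type ordering, and Pinelis (2006, Lemma 5.1.2), who differentiates in the threshold to treat a single summand. Our contribution is to observe that the one-sided version holds directly for bounded summands, and that a maximum principle then gives (1.1).

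Let $\mathscr C$ consist of the differentiable functions $f:R\to R$ for which $f'$ is non-negative and convex.

**LEMMA 1.** *If $f\in\mathscr C$, then*

$$ESf(S)\le Ef'(S). \tag{1.3}$$

**PROOF.** Fix $i$, and put $X=\theta_iY_i$ and $W=S-X$. A convex function lies below its chords, so

$$X[f(S)-f(W)]=X^2\int_0^1f'(W+tX)\,dt\le\tfrac12X^2[f'(W)+f'(S)]. \tag{1.4}$$

Since $X$ has mean zero and is independent of $W$, we have $EXf(W)=0$ and, by Jensen's inequality, $Ef'(W)\le Ef'(S)$. Also $X^2\le\theta_i^2$ and $f'\ge0$. Taking expectations in (1.4) thus gives $E\theta_iY_if(S)\le\theta_i^2Ef'(S)$. Now sum over $i$. ∎

## 2. The comparison and the tail bound.

Nothing about $S$ is needed from here on except its boundedness and (1.3).

**PROPOSITION 1.** *Any bounded random variable $S$ satisfying (1.3) for all $f\in\mathscr C$ satisfies (1.1).*

**PROOF.** For $u\ge0$ and $k=1,2,3$, put

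$$d_k(u)=E(|S|-u)_+^k-E(|Z|-u)_+^k .$$

Take $f(x)=\operatorname{sgn}(x)(|x|-u)_+^2$. Then $f'(x)=2(|x|-u)_+$, so $f\in\mathscr C$, and $xf(x)=(|x|-u)_+^3+u(|x|-u)_+^2$. Subtracting (1.2) from (1.3) gives

$$d_3(u)+u\,d_2(u)\le2d_1(u). \tag{2.1}$$

By dominated convergence, $d_3'=-3d_2$, $d_3''=6d_1$, and $d_3(u)\to0$ as $u\to\infty$. Also $d_3'(0)=3(1-ES^2)\ge0$, by (1.3) with $f(x)=x$.

Suppose $d_3$ is positive somewhere. Then it attains a positive maximum at some $u\ge0$. There $d_3'(u)=0$, even if $u=0$, because $d_3'(0)\ge0$. Consequently $d_3''(u)\le0$. Thus $d_2(u)=0$ and $d_1(u)\le0$, and (2.1) gives $d_3(u)\le0$, a contradiction. ∎

The remaining calculation is Eaton's, and we include it for completeness.

**THEOREM 1.** *Both inequalities of the theorem in the abstract hold for $S=\sum_1^n\theta_iY_i$. They also hold for any other bounded random variable satisfying (1.3) for all $f\in\mathscr C$.*

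**PROOF.** By Lemma 1 and Proposition 1, (1.1) holds. For $0\le u<\alpha$, Markov's inequality then gives

$$P\{|S|\ge\alpha\}\le\frac{E(|S|-u)_+^3}{(\alpha-u)^3}\le\frac{2}{(\alpha-u)^3}\int_u^\infty(x-u)^3\varphi(x)\,dx. \tag{2.2}$$

This is the first inequality. For the second, let $0<\delta<\alpha^2$ and $u=\alpha-\delta/\alpha$. Since $\varphi(u+t)\le\varphi(u)e^{-ut}$ and $\int_0^\infty t^3e^{-ut}\,dt=6/u^4$, the last member of (2.2) is at most

$$\frac{12\,\varphi(u)}{(\alpha-u)^3u^4}=12\,\frac{\varphi(\alpha)}{\alpha}\,\frac{\exp[(\delta/2)(2-\delta/\alpha^2)]}{\delta^3(1-\delta/\alpha^2)^4}.$$

Take the infimum over $\delta$. ∎

Choosing $\delta=3$ recovers Eaton's explicit estimate.

**COROLLARY 1.** *If $S$ is as in Theorem 1 and $\alpha^2>3$, then*

$$P\{|S|\ge\alpha\}\le\frac{4e^3}{9}\,\frac{\varphi(\alpha)}{\alpha}\,\frac{e^{-9/(2\alpha^2)}}{(1-3/\alpha^2)^4}.$$

## 3. Extensions to smaller variance and to exchangeable pairs.

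The proof of Eaton's theorem is now complete. We record two by-products. The first uses the variance of $S$, which is lost when the $Y_i$ are replaced by signs. Pinelis (2006, Theorem 2.3) has a related result for fifth powers, with a different scale factor.

**THEOREM 2.** *Let $S=\sum_1^n\theta_iY_i$ be as in the abstract, and let $\tau=[(1+ES^2)/2]^{1/2}$, so that $\tau\le1$. Then the bounds of Theorem 1 hold for $S/\tau$.*

**PROOF.** In (1.4), independence gives $EX^2f'(W)=EX^2\,Ef'(W)\le EX^2\,Ef'(S)$. Bound the other term by $\theta_i^2Ef'(S)$ as before, and sum over $i$. The result is $ESf(S)\le\tau^2Ef'(S)$ for all $f\in\mathscr C$. Applied to $x\mapsto f(x/\tau)$, this is (1.3) for $S/\tau$. ∎

The second dispenses with independent summands. Under its hypotheses, the theorem of Chatterjee (2007) gives the tail bound $2e^{-\alpha^2/2}$. Corollary 1 improves this by a factor of order $1/\alpha$ for large $\alpha$.

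**THEOREM 3.** *Let $(V,V')$ be an exchangeable pair of bounded random variables such that, for some $\lambda>0$,*

$$E(V-V'\mid V)=\lambda V,\qquad E[(V-V')^2\mid V]\le2\lambda .$$

*Then the bounds of Theorem 1 hold for $V$.*

**PROOF.** For $f\in\mathscr C$, exchangeability and the chord estimate in (1.4) give

$$\begin{aligned}2\lambda\,EVf(V)&=E(V-V')[f(V)-f(V')]\\&\le\tfrac12E(V-V')^2[f'(V)+f'(V')]\\&=E(V-V')^2f'(V)\le2\lambda\,Ef'(V).\end{aligned}$$

So $V$ satisfies (1.3), and Theorem 1 applies. ∎
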